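# APPROXIMATIONS BY OBDDs: A RANDOM VARIABLE ORDERING IS ALMOST AS BAD AS THE WORST ONE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krause, Savický and Wegener showed for two particular functions that a random variable ordering allows no useful approximation by small ordered binary decision diagrams (OBDDs). In this paper, we determine for all Boolean functions what a random ordering can achieve under the uniform distribution. Suppose that, for a fraction $\delta$ of the orderings, an OBDD of size $s\ge n$ agrees with $f$ on a fraction $\alpha$ of the inputs. Then a function of one integer linear form, with weights at most $2^{(\log s)^{c(\delta)}}$, agrees with $f$ on a fraction $\alpha-\delta$ of the inputs. Such a function has OBDDs of size quasipolynomial in $s$ for every ordering. Hence, one hard ordering implies that most orderings are hard, and one-pass algorithms which read random bits in random order can be replaced by linear sketches. The exponent $c(\delta)$ has to grow at least like $1/\delta$.

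## 1 INTRODUCTION

OBDDs, introduced by Bryant [4], are a standard data structure for Boolean functions $f\in B_n$, i.e., $f\colon\{0,1\}^n\to\{0,1\}$. They are also the nonuniform model of one-pass computation in small space.

**Definition 1.** Let $\pi$ be an ordering of the variables. A *$\pi$-OBDD* is a branching program in which each path tests each variable at most once and in the order $\pi$. Its *size* is the number of its nodes. It is *complete* if each path from the source to a sink tests all variables. Its *width* is then the maximal number of nodes on a level, including the level of the sinks.

A $\pi$-OBDD of size $s$ can be turned into a complete one of width at most $s$. Unless another distribution is mentioned, inputs $x$ are uniformly distributed.

**Definition 2.** A function $g$ is an *$\alpha$-approximation* of $f$ if $\Pr(f(x)=g(x))\ge\alpha$.

Krause, Savický and Wegener [15] studied heuristics which fix an ordering in advance and then search for a small OBDD approximating an unknown function. If nothing is known about the roles of the variables, the ordering is in effect random. They proved that this approach fails for the direct storage access function and for the inner product function, although both have OBDDs of linear size. The question behind these examples is for which functions the approach can succeed. There is one obvious class.

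**Definition 3.** A *sketch of length $D$* is a form $L(x)=w_1x_1+\dots+w_nx_n$ with integer weights and $\sum|w_i|<2^D$. A function of the form $F(L(x))$ is called *weighted symmetric of length $D$*.

Such a function has $\pi$-OBDD size at most $n2^D+2$ for every $\pi$, since it is enough to store the partial sum. If $L$ and $L'$ have lengths $D$ and $D'$, then $L+2^DL'$ has length $D+D'$ and carries the same information as the pair $(L,L')$. Therefore, the class contains all functions of a few linear forms with moderate weights, over the integers or modulo arbitrary numbers.

We prove that there are essentially no other examples. Whatever accuracy small OBDDs reach for a constant fraction of the orderings is reached, up to an arbitrarily small constant, by a short weighted symmetric function (Theorem 1). So the logarithms of the sizes needed for a random ordering and for the worst ordering are polynomially related, up to this loss of accuracy. The statement covers weak approximations with $\alpha$ close to $1/2$ as well as good ones.

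Earlier lower bounds for approximations by OBDDs [15], [3], [9] concern particular functions. The same holds for the lower bounds of Chakrabarti, Cormode and McGregor [5] for random partitions and randomly ordered streams. To our knowledge, no general reduction from the worst ordering to a random ordering was known.

The closest general results are the equivalences between streaming algorithms and linear sketches due to Li, Nguyen and Woodruff [16], Kannan, Mossel, Sanyal and Yaroslavtsev [14], and Hosseini, Lovett and Yaroslavtsev [12]; see [13] for their limits. These rely on streams in which a coordinate may be updated repeatedly and updates cancel. Thus, addition is already part of the model. An OBDD sees each variable once, and the linear structure has to be derived from the randomness of the ordering. Feldman et al. [8] simulate streaming algorithms for order-invariant functions by mergeable summaries. They need correctness for all orderings, and their summaries need not be linear.

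Section 2 contains the theorem and its reduction to two lemmas. These are proved in Sections 3, 4 and 5 by methods from Fourier analysis and information theory. In Section 6, the direct storage access function shows the limits of the theorem. Section 7 draws conclusions for lower bounds and genetic programming.

## 2 THE CHARACTERIZATION

**Theorem 1.** *For every $\delta>0$, there is a constant $c$ with the following property. Let $f\in B_n$ and $s\ge\max(n,4)$. Assume that, for a fraction of at least $\delta$ of the orderings $\pi$, the function $f$ has an $\alpha$-approximation of $\pi$-OBDD size at most $s$. Then $f$ has an $(\alpha-\delta)$-approximation which is weighted symmetric of length at most $(\log s)^c$ and has $\pi$-OBDD size at most $2^{(\log s)^c}$ for every $\pi$.*

The approximations for different orderings may be unrelated, and none of them has to resemble a weighted symmetric function. We prove that their average does.

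We need some notation. Logarithms $\log$ are binary, and $\xi_i=(-1)^{x_i}$. Functions may take values in a finite-dimensional Hilbert space $\mathcal H$ with norm $|\cdot|$. We write $\langle f,g\rangle=\mathrm E\langle f(x),g(x)\rangle$ and $\|f\|^2=\langle f,f\rangle$. For a set $B$ of variables, $\mathrm E_B$ averages over these variables. Let $P_Lf=\mathrm E[f\mid L]$, and let $\|f\|_{[D]}$ be the maximum of $\|P_Lf\|$ over all sketches of length $D$. The noise operator is $T_\rho f(x)=\mathrm E_zf(x\oplus z)$, where the bits of $z$ are independent and equal to 1 with probability $(1-\rho)/2$. It multiplies the Fourier coefficient $\hat f(S)$ by $\rho^{|S|}$, see [19].

We use the standard estimate $\mathrm E\max_u|\langle\xi,u\rangle|\le2\sqrt K$, valid for $K\ge1$ and at most $2^K$ real vectors $u$ of norm at most 1. For a partition of the cube into at most $2^K$ cells $S$, we may take the directions of the vectors $\mathrm E[\xi1_S]$ and obtain
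$$\sum_S\bigl|\mathrm E[\xi 1_S]\bigr|\le2\sqrt K.\tag{1}$$

**Definition 4.** Give the variables independent arrival times, uniform in $[0,1]$. A *random OBDD* is a complete OBDD $g$ which tests the variables in the order of their arrival. It may depend arbitrarily on all arrival times and on further random choices. Its sinks are labelled by vectors of norm at most 1. The class $\mathcal C(K)$ consists of the averages $h=\mathrm E_g\,g$ of random OBDDs of width at most $2^K$.

The class $\mathcal C(K)$ is convex, symmetric and increasing in $K$. If $h\in\mathcal C(K)$ and $L$ has length $D\ge K$, then $(h-P_Lh)/2\in\mathcal C(D)$. Negating variables changes neither widths nor lengths of sketches. Hence, $T_\rho$ maps $\mathcal C(K)$ into itself, and $\|T_\rho f\|_{[D]}\le\|f\|_{[D]}$.

Up to the end of Section 5, $\delta\in(0,1)$ is a constant, and $K\ge\log n$ is an integer which is large in terms of $\delta$. The symbol $o(1)$ refers to $K\to\infty$ for fixed $\delta$, uniformly in everything else.

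**Theorem 2.** *For every $\delta$, there is a $c$ such that each real-valued $h\in\mathcal C(K)$ satisfies $\|h-P_Lh\|\le\delta$ for some sketch $L$ of length $K^c$.*

**Proof of Theorem 1.** Use $\pm1$ as output values. Let $p\ge\delta$ be the fraction of good orderings. Let $g$ be the given approximation if the ordering is good, and $g=0$ otherwise. Its average $h$ lies in $\mathcal C(K)$ for $K=\max(\lceil\log s\rceil,K_0(\delta))$. It satisfies $|h|\le p$ and $\langle f,h\rangle\ge p(2\alpha-1)$. Apply Theorem 2 with $\delta^2$. Since $|P_Lh|\le p$,
$$\mathrm E|P_Lf|\ge\langle f,P_Lh\rangle/p\ge2\alpha-1-\delta .$$
Hence, the sign of $P_Lf$ is an $(\alpha-\delta)$-approximation of $f$. Since $\log s\ge2$ and $s\ge n$, both claimed bounds hold for a suitable $c$. □

Theorem 2 follows from a statement on correlations by the usual energy increment argument.

**Lemma 1.** *For every $\delta$, there is a $c$ such that $|\langle f,h\rangle|\le\|f\|_{[K^c]}+\delta$ for all real-valued $f,h\in\mathcal C(K)$.*

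**Lemma 2.** *Let $\|G\|\le1$, and let $c\ge1$ be an integer. Assume that, for every $D\ge K$ and every sketch $L$ of length $D$, the function $R=G-P_LG$ satisfies $\|R\|^2\le\|R\|_{[D^c]}+\delta$. Then $\|G-P_LG\|^2\le2\delta$ for a sketch of length $K^{c'}$, where $c'$ depends only on $c$ and $\delta$.*

**Proof.** Start with $L=0$ and $D=K$. If $\|R\|^2>2\delta$, some $L'$ of length $D^c$ satisfies $\|P_{L'}R\|>\delta$. The combination $L''$ of $L$ and $L'$ has length at most $D^{c+1}$, and
$$\|P_{L''}G\|^2=\|P_LG\|^2+\|P_{L''}R\|^2>\|P_LG\|^2+\delta^2.$$
This can happen at most $1/\delta^2$ times. □

**Proof of Theorem 2.** For $R=h-P_Lh$, Lemma 1 gives $\|R\|^2=2\langle R/2,h\rangle\le\|R\|_{[D^c]}+2\delta$. Apply Lemma 2 and rescale $\delta$. □

The proof of Lemma 1 has two parts. The first one is Theorem 2 for vector-valued functions to which a little noise has been applied.

**Lemma 3.** *For every $\delta$, there is a $c$ such that the following holds. If $h\in\mathcal C(K)$ has values in any space $\mathcal H$ and $0\le\rho\le1-1/K$, then $\|T_\rho h-P_LT_\rho h\|\le\delta$ for some sketch $L$ of length $K^c$.*

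Noise destroys functions like parity. The second part says that such oscillations can be divided out before the noise is applied. Let $h=\mathrm E\,g\in\mathcal C(K)$ be real-valued and $r=\lceil1/\delta^2\rceil$. Let $C$ be the set of variables arriving after time $1-1/r$, let $A$ be its complement, and let $h_C=\mathrm E[g\mid C]$. We regard functions of all variables as functions on $\{0,1\}^A$ with values in $L^2(\{0,1\}^C)$.

**Lemma 4.** *Let $f\in\mathcal C(K)$ be real-valued and $\rho=1-K^{-18}$. With probability $1-o(1)$, the set $C$ has the following property. There are a sketch $L_0$ on $A$ of length $K^6$, a space $\mathcal H$, and linear contractions $W_x\colon L^2(\{0,1\}^C)\to\mathcal H$, $x\in\{0,1\}^A$, depending only on $L_0(x)$, such that*
$$\bigl|\langle f,h_C\rangle-\langle Wf,T_\rho Wh_C\rangle\bigr|\le6\delta,\qquad\text{where }(Wf)(x)=W_xf(x).$$

We postpone the proofs of Lemmas 3 and 4 and first show how they are combined.

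**Proof of Lemma 1.** Fix a set $C$ as in Lemma 4. Given $C$, the variables in $A$ arrive in random order. The vector $W_xg(x)$ is determined by $L_0(x)$ and by the node which $g$ reaches after reading $A$. Hence, $Wh_C\in\mathcal C(K^{18})$. By Lemma 3, there is a sketch $L_C$ on $A$ of length $K^c$ such that $P_{L_C}$ changes $T_\rho Wh_C$ by at most $\delta$ in norm. We may assume that $L_C$ determines $L_0$. Then $P_{L_C}$ commutes with $W$, and
$$|\langle f,h_C\rangle|\le a(C)+7\delta,\qquad\text{where } a(C)=\bigl\|\mathrm E[f\mid L_C(x_A),x_C]\bigr\|.$$
For the exceptional sets $C$, put $L_C=0$. We get $|\langle f,h\rangle|\le\mathrm E\,a(C)+7\delta+o(1)$.

It remains to remove the knowledge of $x_C$. Distribute the variables independently and uniformly among $C_1,\dots,C_r$. Each part has the distribution of $C$. Let $P_l$ act on the variables in $C_l$ only, as the conditional expectation given the restrictions of the forms $L_{C_1},\dots,L_{C_r}$ to $C_l$. These projections commute, and their product is $P_L$ for a sketch of length $r^2K^c$. We have
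$$a(C_l)^2\le\Bigl\|\prod_{j\ne l}P_jf\Bigr\|^2=\|P_Lf\|^2+\Bigl\|(1-P_l)\prod_{j\ne l}P_jf\Bigr\|^2 .$$
The last terms belong to mutually orthogonal projections, so their sum over $l$ is at most 1. Hence, $\mathrm E\,a(C)^2\le\|f\|^2_{[r^2K^c]}+1/r$. This proves the lemma with $9\delta$ in place of $\delta$. □

## 3 RANDOM OBDDs WITH NOISE

In this section, we prove Lemma 3. We may regard $\mathcal H$ as a real space. Again, a bound on correlations is sufficient.

**Lemma 5.** *For every $\delta$, there is a $c$ such that the following holds. If $h,h'\in\mathcal C(K)$, $0\le\rho\le1-1/K$ and $G=T_\rho h$, then $|\langle G,h'\rangle|\le\|G\|_{[K^c]}+\delta$.*

**Proof of Lemma 3.** Let $G=T_\rho h$ and $R=G-P_LG$, where $L$ has length $D\ge K$. Then $R/2\in\mathcal C(D)$. By Lemma 5,
$$\|R\|^2=\langle R,G\rangle=2\langle T_\rho(R/2),h\rangle\le\|R\|_{[D^c]}+2\delta.$$
Apply Lemma 2 and rescale $\delta$. □

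The idea for Lemma 5 is as follows. We cut the ordering into short blocks. Within a block, $G$ is almost linear, but its gradient depends on the other blocks. Frequent directions of the gradient are put into the sketch. An OBDD can make use of a rare direction only if the earlier blocks predict it. The next lemma shows that this seldom happens in a random order.

Let $y$ be a function of $t$ independent blocks of variables with values in $\mathbb R^m\otimes\mathcal H$ and $|y(x)|\le1$. We regard $y(x)$ as an operator from $\mathcal H$ to $\mathbb R^m$. Then $Y=yy^*$ is a positive semidefinite matrix with trace at most 1. We call $y$ *$(d,\eta)$-light in block $i$* if there is a $y'$ with $\|y-y'\|^2\le\eta$ whose values, for each assignment to the other blocks, span a space of dimension at most $d$. For a parameter $Z$, the *mass* of a matrix is the sum of its eigenvalues which are at least $1/Z$.

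**Lemma 6.** *For every $\delta$, there is a $c$ such that the following holds for all large enough $t$, all $d\ge1$ and $Z\ge dt^6$. Let $y$ be $(d,\eta_i)$-light in block $i$ for each $i$, and let $\mathrm EY\preceq Z^{-c}I$. Order the blocks at random, and let $Y_s$ be the conditional expectation of $Y$ given the first $s$ blocks. If $s$ is uniform in $\{0,\dots,t\}$, then*
$$\mathrm E\,\mathrm{mass}(Y_s)\le\delta\|y\|^2+c\eta,\qquad\text{where }\eta=t^{-2}+\sum_i\eta_i .$$

**Proof of Lemma 5.** *The blocks.* Let $h'=\mathrm E\,g$ and $t=K^4$. Divide the time of $g$ into $t$ equal intervals. Name the resulting sets of variables $A_1,\dots,A_t$ according to an independent random permutation. Then the variables are assigned to the blocks independently and uniformly. Given the blocks, $g$ reads them in a uniformly random order.

Write $\mathrm E_j=\mathrm E_{A_j}$ and $\nabla_jF=\mathrm E_j[\xi_{A_j}\otimes F]$. The projection onto functions of degree at most 1 in block $j$ is $\Lambda_jF=\mathrm E_jF+\xi_{A_j}\cdot\nabla_jF$. By Bessel's inequality, $|\nabla_jG(x)|\le1$. Let
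$$b=\sum_j\|(1-\Lambda_j)G\|^2+\sum_{i\ne j}\|(1-\Lambda_i)\nabla_jG\|^2 .$$
Two variables share a block with probability $1/t$. Therefore,
$$\mathrm E\,b\le\sum_S\rho^{2|S|}|\hat h(S)|^2|S|^3/t\le K^3/t=1/K.$$
With probability $1-o(1)$, we have $b\le K^{-1/2}$. Fix blocks with this property.

*The sketch.* Let $d=K^{O(1)}$ be the number in Claim 1 below. Let $Z=dt^6$ and $\tau=Z^{-c_0}/2$, where $c_0$ is the constant of Lemma 6 for $\delta^2$. The matrix $\Gamma_j=\mathrm E[\nabla_jG(\nabla_jG)^*]$ has trace at most 1. Its eigenvectors with eigenvalues above $\tau$ span a space $U_j$ of dimension at most $1/\tau$.

Round the entries of an orthonormal basis of $U_j$ to multiples of $1/\lceil n/\tau\rceil$. This changes each inner product with $\xi_{A_j}$ by at most $\tau$. Let $L_j$ be a sketch on $A_j$ which determines the rounded inner products. Let $P_j$ be the conditional expectation given $L_j$, acting on block $j$ only. Then $P_1\cdots P_t=P_L$ for a sketch $L$ of length $K^c$, where $c$ depends only on $\delta$. Since $|\langle P_LG,g\rangle|\le\|G\|_{[K^c]}$, it is sufficient to prove
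$$\mathrm E_g|\langle G-P_LG,g\rangle|\le2\delta+o(1).\tag{2}$$

*The remaining gradients.* Let $P_{<j}=P_1\cdots P_{j-1}$, and define
$$\zeta_j=(1-P_j)\xi_{A_j},\qquad N_j=\mathrm E[\zeta_j\zeta_j^*],\qquad v_j=P_{<j}\nabla_jG,\qquad y_j=N_j^{1/2}v_j.$$
These objects depend neither on $g$ nor on the order of the blocks. We have $0\preceq N_j\preceq I$, so $|y_j(x)|\le1$. By the rounding, $u^*N_ju\le\tau^2\dim U_j\le\tau$ for unit vectors $u\in U_j$. Moreover, $\mathrm E[v_jv_j^*]\preceq\Gamma_j\preceq\tau I+\Pi_{U_j}$, where $\Pi_{U_j}$ is the projection onto $U_j$. Hence,
$$\mathrm E[y_jy_j^*]\preceq2\tau I=Z^{-c_0}I.\tag{3}$$

The operators $(1-P_j)P_{<j}$ are mutually orthogonal projections with sum $1-P_L$. The function $\zeta_j\cdot v_j=(1-P_j)P_{<j}\Lambda_jG$ has norm $\|y_j\|$. It differs from $(1-P_j)P_{<j}G$ by at most $\|(1-\Lambda_j)G\|$. Thus, $\sum_j\|y_j\|^2\le2$. Put
$$g_j=(1-P_j)P_{<j}g,\qquad z_j=\mathrm E_j[\zeta_j\otimes g_j]=P_{<j}\mathrm E_j[\zeta_j\otimes g].$$
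Then $\sum_j\|g_j\|^2\le1$, and $\langle G-P_LG,g\rangle$ differs from $\sum_j\langle v_j,z_j\rangle$ by at most $\sqrt b$.

Let $M_j$ equal $N_j^{-1/2}$ on the eigenspaces of $N_j$ with eigenvalues at least $t^{-2}$, and 0 on the others. Let $\tilde z_j=M_jz_j$. The covariance matrix of $M_j\zeta_j$ is a projection, so $\|\tilde z_j\|\le\|g_j\|$ by Bessel's inequality. The omitted eigenspaces contribute at most $\|g_j\|/t$ to $\langle v_j,z_j\rangle=\langle\zeta_j\cdot v_j,g_j\rangle$. Therefore,
$$\langle G-P_LG,g\rangle=\sum_j\langle y_j,\tilde z_j\rangle+o(1).\tag{4}$$

*The use of the width.* Fix $g$, an index $j$, and the *past*, i.e., the values of the blocks read before $A_j$. Then $y_j$ and $z_j$ are functions of the later blocks. We regard them as operators from the $L^2$-space of $\mathcal H$-valued functions of these blocks to $\mathbb R^{A_j}$.

We claim that $z_j$ has trace norm at most $4\sqrt K$. The node reached after block $j$ partitions $\{0,1\}^{A_j}$ into at most $2^K$ cells $S$. We have $\mathrm E_j[\zeta_j\otimes g]=\sum_S\mathrm E[\zeta_j1_S]\otimes g_S$ with $\|g_S\|\le1$. For suitable unit vectors $u_S$, the trace norm of this operator is at most
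$$\mathrm E\max_S|\langle\zeta_j,u_S\rangle|\le2\,\mathrm E\max_S|\langle\xi_{A_j},u_S\rangle|\le4\sqrt K .$$
The operator $P_{<j}$ averages over pasts and acts as a contraction on the later blocks, so it preserves this bound. It follows that $\tilde z_j$ has trace norm at most $4t\sqrt K$.

Split $\mathbb R^{A_j}$ according to whether the eigenvalues of $Y^{(j)}=\mathrm E[y_j(x)y_j(x)^*\mid\text{past}]$ are at least $1/Z$. On the first part, we use Cauchy's inequality. On the second part, $y_j$ has operator norm at most $Z^{-1/2}$, and we use the trace norm of $\tilde z_j$. Averaging over the pasts and summing over $j$, we obtain
$$\sum_j|\langle y_j,\tilde z_j\rangle|\le\Bigl(\sum_j\mathrm E_{\rm past}\,\mathrm{mass}(Y^{(j)})\Bigr)^{1/2}+4t^2\sqrt{K/Z}.\tag{5}$$
The last term is $o(1)$.

**Claim 1.** *There is a $d=K^{O(1)}$, independent of the sketches $L_1,\dots,L_t$, such that $y_j$ is $(d,\eta_{ij})$-light in each block $i\ne j$, where $\eta_{ij}=\|(1-\Lambda_i)\nabla_jG\|^2+2t^{-3}$.*

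The past of block $j$ is a prefix of uniformly random length in a random order of the other $t-1$ blocks. By (3) and Claim 1, Lemma 6 applies to each $y_j$. The expectation of the sum under the root in (5) is at most $2\delta^2+c_0(b+O(1/t))=2\delta^2+o(1)$. Together with (4), this proves (2). □

**Proof of Claim 1.** Let $m=4Kt^6$. First, we construct a set $\mathcal V$ of at most $2^{4K}$ vectors of norm at most 1, and a function $v'$ of the variables outside $A_j$, such that
$$\|\nabla_jG-v'\|\le t^{-3}\quad\text{and}\quad v'(x)\in\mathcal K:=2m\sqrt K\,\mathrm{conv}(\pm\mathcal V)\ \text{ for all }x.\tag{6}$$
In this proof, $g$ denotes an independent random OBDD with average $h$. Divide its time into $m$ equal intervals. Let $B(l)$ be the set of variables arriving in the same interval as the variable $l$. Define $v_g$ by its coordinates $\mathrm E_{A_j\cup B(l)}[\xi_lT_\rho g]$, $l\in A_j$.

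The Fourier expansion of $v_g$ arises from that of $\nabla_jT_\rho g$ by deleting, in coordinate $l$, the sets $S$ which meet $B(l)\setminus\{l\}$. So $\|v_g\|\le1$. A set $S$ is deleted with probability at most $|S|/m$. By Cauchy's inequality,
$$\|\nabla_jG-\mathrm E\,v_g\|^2\le\sum_S\rho^{2|S|}\frac{|S|}m\,\mathrm E|\hat g(S)|^2\le K/m .$$
By sampling, some average $v'$ of $m$ functions $v_g$ is within $m^{-1/2}$ of $\mathrm E\,v_g$. This gives the first part of (6).

Fix $g$ and the set $B$ of variables of one interval. Each value of $\mathrm E_B[\xi_B\otimes g]$ has the form $\sum_S\mathrm E[\xi_B1_S]\otimes w_S$. Here, each cell $S$ is specified by the nodes reached before and after $B$, and $w_S$ is the label of a sink. By (1), all values lie in $2\sqrt K$ times the symmetric convex hull of $2^{3K}$ vectors of norm at most 1. Such a property is preserved by averaging and by deleting coordinates, and $\mathrm E_B[\xi_B\otimes T_\rho g]=\rho T_\rho\mathrm E_B[\xi_B\otimes g]$. Summing over the intervals and averaging over the sample, we obtain (6) with $|\mathcal V|\le m^22^{3K}\le2^{4K}$.

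Now let $P'$ be the product of all $P_l$ with $l<j$ and $l\ne i$. Put $v=P'\nabla_jG$ and $v''=P'v'$. Then $v''$ has values in $\mathcal K$, and $\|v-v''\|\le t^{-3}$. Fix all blocks except $A_i$, and write $\Lambda_iv=\mathrm E_iv+J\xi_{A_i}$. The linear map $J$ has Hilbert–Schmidt norm at most 1. Let $J_0$ be its part with singular values at most $\kappa=t^{-3}/(8mK)$. Then $J-J_0$ has rank at most $\kappa^{-2}$, and
$$\|J_0\|_{HS}^2=\mathrm E_i\langle J_0\xi_{A_i},v\rangle\le2m\sqrt K\;\mathrm E_i\max_{u\in\mathcal V}|\langle\xi_{A_i},J_0^*u\rangle|+(\mathrm E_i|v-v''|^2)^{1/2}.$$
The first term is at most $8mK\kappa=t^{-3}$. The second one is at most $t^{-3}$ on average over the other blocks. Hence, the squared distance between $v$ and $\mathrm E_iv+(J-J_0)\xi_{A_i}$ is at most $\eta_{ij}$. So $v$ is $(d,\eta_{ij})$-light in block $i$ for $d=\kappa^{-2}+1$. The contractions $P_i$ and $N_j^{1/2}$ preserve this property. □

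It remains to prove Lemma 6. We follow the spectrum of $Y_s$ step by step, in the spirit of Gross's derivation of hypercontractivity from an entropy inequality [10].

For a function $Y$ with positive semidefinite values, let $\mathrm{Ent}(Y)=\mathrm E\,\mathrm{tr}(Y\ln Y)-\mathrm{tr}(\mathrm EY\ln\mathrm EY)$. For independent blocks, it is known (cf. [7]) that
$$\sum_i\mathrm{Ent}\bigl(\mathrm E[Y\mid\text{block }i]\bigr)\le\mathrm{Ent}(Y).\tag{7}$$
Indeed, reveal the blocks one by one. Then $\mathrm{Ent}(Y)$ is the sum of the expected relative entropies $\mathrm{tr}\,X(\ln X-\ln X')$ of each conditional expectation $X$ with respect to its predecessor $X'$. Relative entropy is jointly convex [18], so averaging over the earlier blocks does not increase the $i$-th term.

**Proof of Lemma 6.** *Lightness bounds a single step.* Fix all blocks except block $i$. Take the singular value decomposition $y=\sum_ac_aw_a$. Here, the $c_a$ are orthonormal functions of block $i$, and the $w_a$ are orthogonal vectors of decreasing norm. Let $y'$ be the sum of the first $d$ terms. It is a best approximation of rank $d$, so $\|y-y'\|^2\le\eta_i$. By Cauchy's inequality,
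$$y'y'^*\preceq\Bigl(\sum_{a\le d}c_a^2\Bigr)\sum_aw_aw_a^*=\Bigl(\sum_{a\le d}c_a^2\Bigr)\mathrm E_iY.$$
The event $\mathcal E$ that $\sum_{a\le d}c_a^2>dt^3$ has probability at most $t^{-3}$. We have
$$Y\preceq2dt^3\,\mathrm E_iY+2(y-y')(y-y')^*+1_{\mathcal E}Y.$$
Take conditional expectations, with $i$ the block in position $s+1$. This gives
$$Y_{s+1}\preceq2dt^3Y_s+\Xi,\qquad\Xi\succeq0,\qquad\mathrm E\,\mathrm{tr}\,\Xi\le t^{-3}+\frac2t\sum_i\eta_i.\tag{8}$$

*The potentials.* For an integer $a\ge1$, let $\theta=Z^{-2a}$. Let $\varphi_a(u)=u\ln(u/\theta)-u+\theta$ for $u\ge\theta$, and $\varphi_a(u)=0$ otherwise. Both $\varphi_a(u)$ and $u\ln u-\varphi_a(u)$ are convex. Hence, so are the corresponding trace functions. Let
$$\Phi_a(s)=\mathrm E\,\mathrm{tr}\,\varphi_a(Y_s)/\ln Z.$$
We have $\Phi_a(s)\le2a\|y\|^2$, and $\Phi_a(0)=0$ if $2a\le c$. For $u\ge Z\theta$, we have $\varphi_a(u)\ge\frac12u\ln Z$. So the expected sum of the eigenvalues of $Y_s$ which are at least $Z^{1-2a}$ is at most $2\Phi_a(s)$. We prove
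$$\Phi_a(s+1)\le\Phi_a(s)+\frac{6a}{t-s}\Phi_{a+1}(s)+\frac{6a\eta}t.\tag{9}$$

Fix the names and the values of the first $s$ blocks. Let $\Pi$ project onto the eigenspaces of $Y_s$ with eigenvalues at least $\theta/Z$. Write $X=Y_{s+1}=X_1+X_2$, where $X_1=X^{1/2}\Pi X^{1/2}$ and $X_2=X^{1/2}\Pi^\perp X^{1/2}$. These matrices have the same nonzero eigenvalues as $\Pi X\Pi$ and $\Pi^\perp X\Pi^\perp$, respectively. By (8), the sum of any $\lfloor1/\theta\rfloor$ or fewer eigenvalues of $X_2$ is at most $2dt^3/Z+\mathrm{tr}\,\Xi$. The positive semidefinite matrix $\varphi_a'(X)$ has rank at most $1/\theta$ and norm at most $2a\ln Z$. By convexity,
$$\mathrm{tr}\,\varphi_a(X)-\mathrm{tr}\,\varphi_a(\Pi X\Pi)\le\mathrm{tr}(\varphi_a'(X)X_2)\le2a\ln Z\,(2t^{-3}+\mathrm{tr}\,\Xi).$$
This accounts for the last term of (9).

If the next block is $i$, the mean of $\Pi X\Pi$ over its values is $\Pi Y_s\Pi$, and $\mathrm{tr}\,\varphi_a(\Pi Y_s\Pi)=\mathrm{tr}\,\varphi_a(Y_s)$. The convexity of $u\ln u-\varphi_a(u)$ gives
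$$\mathrm E_i\,\mathrm{tr}\,\varphi_a(\Pi X\Pi)-\mathrm{tr}\,\varphi_a(Y_s)\le\mathrm{Ent}(\Pi X\Pi).$$
Apply (7) to $\Pi Y\Pi$ as a function of the remaining blocks. Since $\Pi Y\Pi\preceq I$, the sum of the right-hand sides over the $t-s$ possible blocks $i$ is at most
$$-\mathrm{tr}(\Pi Y_s\ln Y_s)\le(2a+1)\ln Z\cdot\mathrm{tr}(\Pi Y_s).$$
The next block is uniformly distributed, and $\mathrm E\,\mathrm{tr}(\Pi Y_s)\le2\Phi_{a+1}(s)$. This proves (9).

*The recurrence.* Let $\varepsilon=\delta/4$. Divide the steps up to $(1-\varepsilon)t$ into $O(1/\varepsilon)$ phases of length at most $\varepsilon t/24$. Consider a phase starting at $s_0$, and substitute (9) into itself $j$ times. The total coefficient at depth $l$ is at most $a(a+1)\cdots(a+l-1)4^{-l}/l!\le2^{a-l}$. Hence, throughout the phase,
$$\Phi_a(s)\le\sum_{l=0}^{j-1}2^{a-l}\bigl(\Phi_{a+l}(s_0)+6(a+l)\eta\bigr)+2^{a-j}\cdot2(a+j)\|y\|^2 .$$

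By induction on $p$, we obtain the following statement. For all $a$ and $\gamma>0$, there is a $c=c(p,a,\gamma)$ such that $\mathrm EY\preceq Z^{-c}I$ implies $\Phi_a(s)\le\gamma\|y\|^2+c\eta$ during the first $p$ phases. For $p=0$, i.e., $s=0$, take $c=2a$. In the induction step, choose $j$ with $2^{a-j+1}(a+j)\le\gamma/2$. Then use the hypothesis for $a,\dots,a+j-1$ with $\gamma/2^{a+2}$.

Finally, take $a=1$ and $\gamma=\delta/4$, and recall that $\mathrm E\,\mathrm{mass}(Y_s)\le2\Phi_1(s)$. The values $s>(1-\varepsilon)t$ have probability at most $\delta/2$, and for them the expected mass is at most $\|y\|^2$. The lemma follows after doubling $c$. □

## 4 THE REMOVAL OF OSCILLATIONS

In this section, we prove Lemma 4. A *product function* has the form $\phi(x)=\prod_i\phi_i(x_i)$ with complex factors of norm 1. We write $\phi_B$ for the product of the factors in $B$. Examples are the *characters* $\chi_\theta(x)=\exp(2\pi\mathrm i\sum_i\theta_ix_i)$, where $\theta_i\in\mathbb R/\mathbb Z$. The following lemma is proved in Section 5.

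**Lemma 7.** *For each real-valued $f\in\mathcal C(K)$, there is a linear combination $f_0=\sum_jc_j\phi^j$ of at most $2^{K^3}$ product functions with $\sum_j|c_j|\le2^{K^3}$ and $\|f-f_0\|\le\delta$.*

For product functions, let $\Delta_B(\phi,\psi)=\sum_{i\in B}(1-|\langle\phi_i,\psi_i\rangle|^2)$. We omit $B$ if it contains all variables. The square root of $\Delta_B$ satisfies the triangle inequality, since the $i$-th term equals $\frac12\|\phi_i\phi_i^*-\psi_i\psi_i^*\|_{HS}^2$.

**Proof of Lemma 4.** Let $k=K^3$, and take $f_0$ from Lemma 7.

*Separating distant terms.* Let $e_1,\dots,e_6$ be the vectors of the three orthonormal eigenbases of the Pauli matrices. The map $u\mapsto(\langle u,e_l\rangle/\sqrt3)_{l\le6}$ is an isometry. Unit vectors $u,u'$ satisfy
$$\frac13\sum_l|\langle u,e_l\rangle||\langle u',e_l\rangle|\le1-\frac16\bigl(1-|\langle u,u'\rangle|^2\bigr).\tag{10}$$
To see this, write the squared moduli of the coordinates in the $a$-th basis as $(1\pm p_a)/2$ and $(1\pm p'_a)/2$. The two terms of this basis sum to at most $1-(p_a-p'_a)^2/8$. The Bloch vectors $p,p'\in\mathbb R^3$ satisfy $|p-p'|^2=4(1-|\langle u,u'\rangle|^2)$, and (10) follows.

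Let $V\colon L^2(\{0,1\}^C)\to\ell^2(\Omega)$, $\Omega=\{1,\dots,6\}^C$, be the tensor power of this isometry. Let $a_j=V\phi^j_C$. For $\omega\in\Omega$, choose $j(\omega)$ maximizing $|a_j(\omega)|$. Put
$$J(\omega)=\{j:\Delta(\phi^j,\phi^{j(\omega)})\le k^2\},\qquad F_\omega=\sum_{j\in J(\omega)}c_ja_j(\omega)\phi^j_A,\qquad F=(F_\omega)_{\omega\in\Omega}.$$
If $\Delta(\phi^j,\phi^{j'})>k^2$, then (10) gives $\sum_\omega|a_j(\omega)a_{j'}(\omega)|\le e^{-k^2/(6r)}$ on average over the choice of $C$. Since $|a_j(\omega)|^2\le|a_j(\omega)a_{j(\omega)}(\omega)|$, the average of $\|Vf_0-F\|$ is at most $2^k(2^ke^{-k^2/(6r)})^{1/2}=o(1)$. Hence, with probability $1-o(1)$,
$$\|Vf-F\|\le\delta+o(1)\quad\text{and}\quad\|F\|\le3 .$$
Fix such a set $C$. All further expectations are conditioned on it.

We use the following observation twice. Let $d\ge k^2$. Suppose that, for each $\omega$ in some subset of $\Omega$, a character $\chi^\omega$ on $A$ satisfies $\Delta_A(\phi^j,\chi^\omega)\le d$ for all $j\in J(\omega)$. Then, on this subset,
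$$\text{the part of }(\overline{\chi^\omega}F_\omega)_\omega\text{ of degree above }3d\text{ has norm }o(1).\tag{11}$$
Indeed, let $S$ be distributed according to the Fourier weights of $\overline{\chi^\omega}\phi^j_A$. Then $|S|$ is a sum of independent bits, and its mean is at most $d$. So $\Pr(|S|>3d)\le e^d2^{-3d}\le e^{-d}$. Since the $a_j$ are unit vectors, the norm in (11) is at most $\sum_j|c_j|e^{-d/2}=o(1)$.

Now we divide $\Omega$ into three parts.

*Terms which are far from all characters.* Let $\Omega_0$ contain those $\omega$ for which $\mathrm E|\phi^j_A|<e^{-k^2}$ for all $j\in J(\omega)$. Since $|Vh_C(x)|\le1$, we have
$$|\langle F1_{\Omega_0},Vh_C\rangle|\le2^ke^{-k^2}=o(1).$$
For $\omega\notin\Omega_0$, take $j\in J(\omega)$ with $\mathrm E|\phi^j_A|\ge e^{-k^2}$. Let $\chi_{\theta(\omega)}$ be a character on $A$ whose factors have the phases of the factors of $\phi^j_A$, up to constants. Then $\Delta_A(\phi^j,\chi_{\theta(\omega)})=\sum_{i\in A}(1-(\mathrm E|\phi_i^j|)^2)\le2k^2$. By the triangle inequality,
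$$\Delta_A(\phi^{j'},\chi_{\theta(\omega)})\le12k^2\quad\text{for all }j'\in J(\omega).\tag{12}$$

*Characters which the OBDD forgets.* Let $B$ be the set of variables arriving before time $k^{-3}(1-1/r)$. It contains each variable of $A$ independently with probability $k^{-3}$. Let $Q$ act on the variables in $B$ as the conditional expectation given the node which $g$ reaches after reading $B$. Then $Qg=g$. Define
$$\Theta=\{\theta:\mathrm E_g\|Q(\chi_\theta)_B\|^2\ge\delta^2\}.$$
Let $\Omega_1$ contain those $\omega\notin\Omega_0$ for which $\theta(\omega)\notin\Theta$.

For $\omega\in\Omega_1$, replace $F_\omega$ by $\chi_{\theta(\omega)}\mathrm E_B[\overline{\chi_{\theta(\omega)}}F_\omega]$. A set of at most $36k^2$ variables meets $B$ with probability $o(1)$. By (11) and (12), the expected norm of the total change is $o(1)$. The new function is the product of $(\chi_{\theta(\omega)})_B$ and a function of the other variables of norm at most $\|F_\omega\|$. Hence,
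$$|\langle F1_{\Omega_1},Vh_C\rangle|\le\mathrm E_g\|QF1_{\Omega_1}\|\le3\delta+o(1).$$

*The remaining characters.* Let $\Omega_2$ be the rest of $\Omega$. We need a variant of Chang's lemma [6].

**Claim 2.** *There are $\theta^1,\dots,\theta^m$, $m<k$, such that each $\theta\in\Theta$ satisfies $\Delta_A(\chi_\theta,\chi_\lambda)\le k^5$ for some $\lambda=\sum_a\epsilon_a\theta^a$ with $\epsilon_a\in\{0,\pm1\}$.*

Round the entries of the $\theta^a$ to multiples of $1/(nk)$. This moves each $\chi_\lambda$ by at most 3 with respect to $\Delta_A$. All rounded characters $\chi_\lambda$ are determined by one sketch $L_0$ of length $k\lceil\log(n^2k)\rceil\le K^6$. By (12), each $\omega\in\Omega_2$ has a rounded $\lambda(\omega)$ with $\Delta_A(\phi^j,\chi_{\lambda(\omega)})\le2k^5$ for all $j\in J(\omega)$. Define
$$W_xu=\bigl(\overline{\chi_{\lambda(\omega)}(x)}\,(Vu)(\omega)\bigr)_{\omega\in\Omega_2}.$$
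By the estimates for $\Omega_0$ and $\Omega_1$,
$$|\langle f,h_C\rangle-\langle Wf,Wh_C\rangle|=|\langle(Vf)1_{\Omega_0\cup\Omega_1},Vh_C\rangle|\le4\delta+o(1).$$
By (11), $Wf$ is within $\delta+o(1)$ of a function of degree at most $6k^5$. Since $\rho=1-k^{-6}$, it follows that $\|Wf-T_\rho Wf\|\le\delta+o(1)$. The operator $T_\rho$ is self-adjoint, and the lemma follows. □

**Proof of Claim 2.** Otherwise, we can choose $\theta^1,\dots,\theta^k\in\Theta$ greedily such that $\Delta_A(\chi_\lambda,1)>k^5$ whenever $\lambda=\sum_a\epsilon_a\theta^a$ with $0\ne\epsilon\in\{0,\pm1\}^k$. For these $\lambda$, the average of $|\mathrm E_x(\chi_\lambda)_B|$ over the choice of $B$ is
$$\prod_{i\in A}\bigl(1-k^{-3}+k^{-3}|\cos\pi\lambda_i|\bigr)\le\exp\bigl(-k^{-3}\Delta_A(\chi_\lambda,1)/2\bigr)\le e^{-k^2/2}.$$
Write $\chi^a=(\chi_{\theta^a})_B$. For each of the at most $2^K$ cells $S$ of the partition defining $Q$, let $b_{S,a}=\mathrm E[\chi^a\mid S]$. Consider the Riesz product
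$$p_S=\prod_a\bigl(1+\tfrac12\mathrm{Re}(\overline{b_{S,a}}\chi^a)\bigr)>0.$$
Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\mathrm E[\ln p_S\mid S]\ge\frac14\sum_a|b_{S,a}|^2$. Let $S(x)$ be the cell of $x$. Average over $x$ and $g$, apply Jensen's inequality, and expand the products. This gives
$$k\delta^2/4\le\mathrm E\ln p_{S(x)}(x)\le\ln\mathrm E\sum_Sp_S(x)\le\ln\bigl(2^K(1+3^ke^{-k^2/2})\bigr).$$
For $k=K^3$ and large $K$, this is impossible. □

## 5 THE APPROXIMATION BY PRODUCT FUNCTIONS

Lemma 7 follows by duality from the next lemma.

**Lemma 8.** *Let $f\in\mathcal C(K)$ be real-valued. If a complex function $\psi$ satisfies $\|\psi\|=1$ and $|\langle\psi,f\rangle|\ge\delta$, then $|\langle\psi,\phi\rangle|\ge1/R$ for some product function $\phi$, where $R=2^{O(K^2)}$ does not depend on $\psi$.*

**Proof of Lemma 7.** Use Lemma 8 with $\delta/2$. Let $f_1$ be the point nearest to $f$ in $R$ times the convex hull of the product functions. Suppose that $\|f-f_1\|>\delta/2$, and let $\psi=(f-f_1)/\|f-f_1\|$. Since $f_1$ is the nearest point,
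$$\mathrm{Re}\langle\psi,f\rangle=\|f-f_1\|+R\max_\phi|\langle\psi,\phi\rangle|.$$
This is larger than $\delta/2$. By Lemma 8, it is then larger than 1, contradicting $\|f\|\le1$. Hence, $\|f-f_1\|\le\delta/2$. By sampling, some average of $\lceil4R^2/\delta^2\rceil$ functions $R\phi$ is within $\delta/2$ of $f_1$. □

The proof of Lemma 8 passes through the acceptance probability of the product test of Harrow and Montanaro [11]. This is the fourth power of the swap norm, for which Bhangale, Khot, Liu and Minzer [2] proved an inverse theorem. Their bounds are too weak for values as small as $2^{-O(K)}$, so we give a direct argument. It uses moments of the kind occurring in Lieb's work on the Wehrl entropy [17]. It also uses the principle, due to Austin [1], that a distribution with small dual total correlation is a mixture of near-product distributions.

**Proof of Lemma 8.** We may assume $n\ge2$. Let $f=\mathrm E\,g$, and let $B$ be the set of variables arriving before time $1/2$. Then $g$ is a sum of at most $2^K$ products of a function on $B$ and a function on its complement, both bounded by 1. Hence, the largest singular value of $\psi$ with respect to this partition is at least $2^{-K}|\langle\psi,g\rangle|$. The sum of the fourth powers of all singular values equals $\langle\psi\otimes\psi,\mathrm{Sw}_B(\psi\otimes\psi)\rangle$, where $\mathrm{Sw}_B$ exchanges the two copies of the variables in $B$. Its average over $B$ is at least $\delta^42^{-4K}\ge e^{-\kappa}$, where $\kappa=4K$.

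Let $u_1,\dots,u_n$ be independent uniform unit vectors in the complex space $L^2(\{0,1\})$. All densities and entropies $H$ refer to this reference measure and to natural logarithms. Put
$$p(u)=|\langle\psi,u_1\otimes\dots\otimes u_n\rangle|^2,\qquad M(\beta)=(\beta+1)^n\,\mathrm E\,p^\beta\quad(1\le\beta\le2).$$
We have $\mathrm E\,u_iu_i^*=I/2$ and $\mathrm E(u_iu_i^*)^{\otimes2}=(I+\mathrm{Sw}_i)/6$. Therefore, $M(1)=1$ and $M(2)\ge e^{-\kappa}$.

*The choice of $\beta$.* Let $X=(X_1,\dots,X_n)$ have the density $\mu=(\beta+1)^np^\beta/M(\beta)$. Given the other coordinates, $X_i$ has the density $(\beta+1)|\langle v,u_i\rangle|^{2\beta}$ for some unit vector $v$. Under the reference measure, $|\langle v,u_i\rangle|^2$ is uniform in $[0,1]$. Hence, this conditional distribution always has the entropy $H_0=\beta/(\beta+1)-\ln(\beta+1)$. The dual total correlation $D_\beta=H(X)-nH_0$ is nonnegative by the chain rule. Direct calculation gives
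$$D_\beta=\ln M(\beta)-\beta(\ln M)'(\beta)=-\beta^2\Bigl(\frac{\ln M(\beta)}\beta\Bigr)'.$$
Thus, $\int_1^2D_\beta\beta^{-2}d\beta\le\kappa/2$, and $M(\beta)^{1/\beta}$ is nonincreasing. Fix $\beta\in[3/2,2]$ with $D:=D_\beta\le4\kappa$. We have $M(\beta)^{1/\beta}\ge e^{-\kappa/2}$.

*A product density.* Let $e_m$ be the average of $H(X_i\mid X_S)-H_0$ over all $S$ of size $m$ and $i\notin S$. The numbers $e_0,\dots,e_{n-1}$ are nonnegative and nonincreasing, and their sum is $D$. So $e_m\le D/(m+1)$. Hence, some partition $(S,T)$ into parts of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ satisfies
$$\sum_{i\in S}H(X_i\mid X_T)+\sum_{i\in T}H(X_i\mid X_S)\le nH_0+2D=H(X)+D.\tag{13}$$
Given $X$, draw $X'_S$ from $\mu(\cdot\mid X_T)$ and, independently, $X'_T$ from $\mu(\cdot\mid X_S)$. Then
$$H(X'\mid X)=H(X_S\mid X_T)+H(X_T\mid X_S)\ge nH_0,$$
$$H(X')\le H(X_S)+H(X_T)\le2H(X)-nH_0.$$
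So the mutual information of $X$ and $X'$ is at most $2D$.

Define a product density $\nu=\prod_i\nu_i$ depending on $X'$. For $i\in S$, let $\nu_i$ be the density of $X_i$ under $\mu$ given that the coordinates in $T$ equal $X'_T$. For $i\in T$, proceed symmetrically. Both $(X_S,X'_T)$ and $(X'_S,X_T)$ have density $\mu$. Therefore, $-\mathrm E\ln\nu(X)$ is the left-hand side of (13). Jensen's inequality for the distribution of $X$ given $X'$ yields
$$\mathrm E\ln\int\mu^{1/\beta}\nu^{1-1/\beta}\ \ge\ -\frac1\beta H(X)-\Bigl(1-\frac1\beta\Bigr)(H(X)+D)+H(X\mid X')\ \ge\ -3D .$$
Fix $X'$ for which the integral is at least $e^{-3D}$.

*A product function.* Let $O_i=(\beta+1)^{1/\beta}\,\mathrm E[\nu_i(u_i)^{1-1/\beta}u_iu_i^*]$. Then
$$\langle\psi,(O_1\otimes\dots\otimes O_n)\psi\rangle=M(\beta)^{1/\beta}\int\mu^{1/\beta}\nu^{1-1/\beta}\ge e^{-13\kappa}.$$
By Hölder's inequality, $0\preceq O_i\preceq I$ and $\mathrm{tr}\,O_i\le(\beta+1)^{1/\beta}\le(5/2)^{2/3}<1.9$. So the smaller eigenvalue of $O_i$ is below $0.95$. Expand $\psi$ in the product of the eigenbases of the $O_i$. The basis functions which use the smaller eigenvalue more than $300\kappa$ times contribute at most $e^{-15\kappa}$. There are at most $(n+1)^{300\kappa}=2^{O(K^2)}$ other ones. One of them has inner product at least $2^{-O(K^2)}$ with $\psi$ in absolute value. □

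This completes the proof of Theorem 1.

## 6 THE DIRECT STORAGE ACCESS FUNCTION

For $n$ a power of 2, the function $\mathrm{DSA}_n$ has $\log n$ address variables and $n$ data variables, and it outputs the addressed data variable. Its lower bound in [15] shows a tradeoff between the accuracy and the exponent. The same tradeoff prevents an exponent independent of $\delta$ in Theorem 1.

**Theorem 3.** *For $0<\delta<1/8$, every constant $c$ for which Theorem 1 holds is at least $1/(8\delta)$.*

**Proof.** Call a variable late if it arrives after time $1-4\delta$. With probability $1-o(1)$ as $n\to\infty$, at most $8\delta\log n$ address variables and at least $(4\delta-o(1))n$ data variables are late. Then at most $n^{8\delta}$ data variables are compatible with the values of the early address variables. An OBDD can store the address and all late compatible data variables. It outputs the correct value if the addressed variable is late, and 0 otherwise. This is a $(\frac12+2\delta-o(1))$-approximation of size $s$, where $\log s=O(n^{8\delta})$.

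On the other hand, consider a function which depends on the data variables only through a partition into $2^D$ cells $S$. Every weighted symmetric function of length $D$ is of this type. By (1), its correlation with $\mathrm{DSA}_n$ is at most
$$\frac1n\sum_S\sum_{i}|\mathrm E[\xi_i1_S]|\le n^{-1/2}\sum_S|\mathrm E[\xi1_S]|\le2\sqrt{D/n},\tag{14}$$
where $i$ ranges over the data variables. Hence, accuracy $\frac12+\delta-o(1)$ requires $D=\Omega(n)$, and $8\delta c\ge1$. □

The theorem also cannot be extended to arbitrary input distributions. Replace each address variable by $n$ copies, and use the uniform distribution on the inputs where the copies agree. In almost all orderings, a copy of each address bit appears before $3\log n$ data variables have been read. Then polynomial size is sufficient for accuracy 1. If the data variables come first, (14) shows that any constant advantage over $1/2$ needs size $2^{\Omega(n)}$.

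Our proof gives a constant $c(\delta)$ which is much larger than the bound of Theorem 3. Its correct order of growth remains open.

## 7 CONCLUSIONS FOR LOWER BOUNDS AND GENETIC PROGRAMMING

Theorem 1 turns a lower bound for a single ordering into a lower bound for most orderings.

**Corollary 1.** *Let $\alpha$ and $\delta>0$ be constants and $f_n\in B_n$. Assume that, for each $n$, there is one ordering for which all $\alpha$-approximations of $f_n$ need OBDD size $2^{n^{\Omega(1)}}$. Then, for large $n$ and a fraction of at least $1-\delta$ of the orderings, all $(\alpha+\delta)$-approximations of $f_n$ need OBDD size $2^{n^{\Omega(1)}}$.*

**Proof.** Let the assumed lower bound be $2^{n^\gamma}$. Apply Theorem 1 with accuracy $\alpha+\delta$ and $\log s=n^{\gamma/(2c)}$. Its conclusion is false, so its assumption fails. □

In particular, it is enough to find one partition of the variables for which the one-way communication complexity under the uniform distribution is $n^{\Omega(1)}$. For direct storage access and inner product, such partitions are classical. So the qualitative content of both lower bounds for random orderings in [15] is an instance of a general law. The specific arguments of [15] give better parameters for these two functions.

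We can now also say when training examples can be compressed with an ordering chosen in advance. The counting argument is that of [15, Theorem 5].

**Corollary 2.** *Let $\delta$, $c$ and $s$ be as in Theorem 1. Assume that $f$ has no $(\alpha-\delta)$-approximation which is weighted symmetric of length at most $(\log s)^c$. Choose $m$ independent uniform examples for $f$ and, independently, a random ordering $\pi$. With probability at least $1-\delta-s^{4s}\alpha^m$, no $\pi$-OBDD of size at most $s$ agrees with all examples.*

**Proof.** By Theorem 1, with probability at least $1-\delta$, no $\pi$-OBDD of size at most $s$ is an $\alpha$-approximation of $f$. In this case, each of them matches all examples with probability at most $\alpha^m$. They represent at most $((n+2)s^2)^s\le s^{4s}$ functions. □

Conversely, a short weighted symmetric approximation is available for every ordering. Hence, up to a quasipolynomial change of size and an arbitrarily small constant loss of accuracy, a search among OBDDs with a random fixed ordering has the same expressive power as a search among weighted symmetric functions. To reach any higher accuracy with small OBDDs, the ordering itself has to be part of the search.

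## References

1. T. Austin. Multi-variate correlation and mixtures of product measures. arXiv:1809.10272, 2018.
2. A. Bhangale, S. Khot, Y. P. Liu and D. Minzer. On approximability of satisfiable k-CSPs: VI. arXiv:2411.15133, 2024.
3. B. Bollig, M. Sauerhoff and I. Wegener. On the nonapproximability of Boolean functions by OBDDs and read-k-times branching programs. Information and Computation 178, pp. 263–278, 2002.
4. R. E. Bryant. Graph-based algorithms for Boolean function manipulation. IEEE Trans. on Computers 35, pp. 677–691, 1986.
5. A. Chakrabarti, G. Cormode and A. McGregor. Robust lower bounds for communication and stream computation. Theory of Computing 12(10), pp. 1–35, 2016.
6. M.-C. Chang. A polynomial bound in Freiman's theorem. Duke Math. Journal 113, pp. 399–419, 2002.
7. R. Y. Chen and J. A. Tropp. Subadditivity of matrix φ-entropy and concentration of random matrices. Electronic Journal of Probability 19, 2014.
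8. J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein and Z. Svitkina. On distributing symmetric streaming computations. ACM Trans. on Algorithms 6(4), 2010.
9. A. Gronemeier. Approximating Boolean functions by OBDDs. Discrete Applied Mathematics 155, pp. 194–209, 2007.
10. L. Gross. Logarithmic Sobolev inequalities. American Journal of Mathematics 97, pp. 1061–1083, 1975.
11. A. W. Harrow and A. Montanaro. Testing product states, quantum Merlin-Arthur games and tensor optimization. Journal of the ACM 60(1), 2013.
12. K. Hosseini, S. Lovett and G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019. arXiv:1809.09063.
13. J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC 2020. arXiv:1905.02358.
14. S. Kannan, E. Mossel, S. Sanyal and G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. CCC 2018.
15. M. Krause, P. Savický and I. Wegener. Approximations by OBDDs and the variable ordering problem. Electronic Colloquium on Computational Complexity, Report No. 11, 1999.
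16. Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC 2014, pp. 174–183.
17. E. H. Lieb. Proof of an entropy conjecture of Wehrl. Communications in Mathematical Physics 62, pp. 35–41, 1978.
18. G. Lindblad. Expectations and entropy inequalities for finite quantum systems. Communications in Mathematical Physics 39, pp. 111–119, 1974.
19. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
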